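# From Biased Coins to Fair Deferrals: How short can the proof be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith showed that deferring on some inputs can reshape the score distribution of a calibrated classifier into any distribution on its support. As a result, positive and negative predictive value (PPV, NPV) and false positive and negative rates (FPR, FNR) can all be equalized across groups on the cases that are decided. We simplify their proofs.

- We prove their main theorem, under the same hypotheses, from one product identity modeled on von Neumann's fair coin. The proof needs no likelihood ratio, no minimization and no computation of a deferral rate.
- We replace their continuity argument for two-threshold rules with an explicit rule. It equalizes all four measures, where the original statement gives two.

## 1 Introduction

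A procedure that makes decisions about people from partial information will sometimes be wrong. One way to judge its fairness is to ask how its mistakes fall across groups. Four common measures of this are PPV, NPV, FPR and FNR. Outside degenerate cases, they cannot all agree across groups with different base rates [Cho17, KMR17].

Canetti et al. [CCD+19] study a way around this obstacle. A calibrated classifier produces a score, and a post-processor either turns the score into a decision or *defers*. Their main theorem (Theorem 4.1 there) says that deferrals can give the retained scores any prescribed distribution on the original support. If all groups are given the same distribution, any group-blind rule equalizes the four measures on the decided cases (their Claim 4.1).

Their proof, the simplest earlier one we know, is rejection sampling. One forms the ratio of the target distribution to the actual one and finds its extreme value. One then scales the ratio so that it becomes a probability, and normalizes the retained mass. We ask:

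> Can one distribution be turned into another by deferrals, without ever comparing the two?

**Results: Equalizing score distributions.** It can. Let $p$ be the score distribution of a group, and let $\mathcal P^*$ be the target, with support $T$. Keep the score $s$ with probability $\mathcal P^*(s)\prod_{t\in T\setminus\{s\}}p(t)$. The mass retained at $s$ is then $\mathcal P^*(s)\prod_{t\in T}p(t)$, a constant multiple of the target. That is the entire proof (Theorem 3.1).

The earlier proof is itself only a few lines long, so the saving is small in absolute terms. What disappears is the need to choose a constant and bound a ratio, because a product of probabilities is automatically a probability. The rule can also be run from samples, without knowing $p$. It usually defers far more often than the original rule, but one rescaling recovers the original rate (Section 4).

To pass from scores to fairness, we use the linearity of the confusion matrix. This treats the four measures together and replaces a Bayes expansion for each.

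**Results: Thresholds.** Proposition 4.2 of [CCD+19] equalizes PPV and NPV with two thresholds per group. Its proof uses monotonicity and continuity lemmas, the intermediate value theorem, and a loop that repairs overlapping thresholds. We write the thresholds down directly and obtain all four equalities (Proposition 3.1). Appendix A gives short proofs of the results without deferrals that their abstract announces.

**Extensions and open problems.** As in [CCD+19], the guarantees concern only the decided cases, and the groups are disjoint. We do not address overlapping groups or the fairness of the process that receives the deferred cases.

### 1.1 Related work

The model and the main theorem are due to Canetti et al. [CCD+19]. The probabilistic content of the theorem is older. Rejection sampling goes back to von Neumann [vN51]. Diaconis and Zabell [DZ82] show that one distribution on a countable set arises from another by conditioning in a larger space exactly when their ratio is bounded.

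Our proof borrows a different idea from the same note of von Neumann: for a coin of any bias, heads-then-tails and tails-then-heads are equally likely. This idea grew into the theory of Bernoulli factories [KO94]. Morina, Łatuszyński, Nayar and Wendland [MLNW19] extend that theory to dice, in part by clearing denominators to obtain products of unknown probabilities. Our rule is an elementary instance of this device. We claim its use for the deferral theorem, not the device itself.

Madras, Pitassi and Zemel [MPZ18] study learning to defer for accuracy and fairness. Benger and Ligett [BL26] characterize the predictive values attainable from calibrated scores without deferrals. None of the cited results is used in our proofs.

## 2 Preliminaries

A population is partitioned into groups $g\in\mathcal G$, and each individual has a true type $Y\in\{0,1\}$. A *soft classifier* $\hat S$ is a randomized function with finite image. It assigns an individual either a score in $[0,1]$ or the deferral symbol $\bot$. We write $\Pr_g$ for probability over a random member of $g$ and all coins.

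A *post-processor* $\hat D$ sees only the output of $\hat S$ and the group, and uses fresh coins. It is *hard* if its outputs lie in $\{0,1,\bot\}$. It is *group blind* if the distribution of $\hat D(s,g)$ does not depend on $g$.

Given $Q:[0,1]\times\mathcal G\to[0,1]$, the post-processor $\hat D_Q$ replaces a score $s$ by $\bot$ with probability $Q(s,g)$ and otherwise keeps it. It maps $\bot$ to $\bot$.

### 2.1 Accuracy Profiles and Calibration

For $s\in[0,1]$, let $p_g(s)=\Pr_g[\hat S=s]$. These numbers sum to less than 1 if $\hat S$ sometimes defers. We assume that $\hat S$ does not always defer on any group.

**Definition 2.1 (Conditional AP).** The *conditional accuracy profile* $\mathcal P_g$ is $p_g$ normalized to have sum 1. The profiles are *nice* if they all have the same support.

**Definition 2.2 (Groupwise Calibration).** The classifier $\hat S$ is *groupwise calibrated* if $\Pr_g[\hat S=s,\,Y=1]=s\,p_g(s)$ for all groups $g$ and scores $s$.

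Put $\beta_s(1)=s$ and $\beta_s(0)=1-s$. Since a post-processor uses fresh coins, groupwise calibration gives, for every score $s$, type $y$ and output $z$,

$$\Pr\nolimits_g[\hat S=s,\ Y=y,\ \hat D(\hat S,g)=z]=p_g(s)\,\beta_s(y)\,\Pr[\hat D(s,g)=z].\tag{1}$$

### 2.2 Fairness Measures

**Definition 2.3 (The Four Measures).** Let $\hat Y=\hat D\circ\hat S$ with $\hat D$ hard. Its *confusion matrix* on $g$ is $M_g(y,z)=\Pr_g[Y=y,\ \hat Y=z]$ for $y,z\in\{0,1\}$. Define

$$\mathsf{PPV}_g=\frac{M_g(1,1)}{M_g(0,1)+M_g(1,1)},\qquad \mathsf{NPV}_g=\frac{M_g(0,0)}{M_g(0,0)+M_g(1,0)},$$

$$\mathsf{cFPR}_g=\frac{M_g(0,1)}{M_g(0,0)+M_g(0,1)},\qquad \mathsf{cFNR}_g=\frac{M_g(1,0)}{M_g(1,0)+M_g(1,1)}.$$

The last two are the error rates conditioned on not deferring. We call $\hat Y$ *non-trivial* if both decisions have positive probability in every group.

Multiplying $M_g$ by a positive number changes none of these fractions. So if two groups have positively proportional confusion matrices, the four measures are *equalized*: each takes the same value on both groups or is undefined on both.

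## 3 Post-Processing with Deferrals

### 3.1 Equalizing APs with a lineup

We first record why equal profiles suffice. Part (b) below is Claim 4.1 of [CCD+19].

**Claim 3.1.** *Let $\hat S$ be groupwise calibrated.*

*(a) For every $Q$, the classifier $\hat S'=\hat D_Q\circ\hat S$ is groupwise calibrated.*

*(b) If two groups have the same conditional AP, then every group-blind hard post-processor that maps $\bot$ to $\bot$ equalizes the four measures between them.*

*Proof of Claim 3.1.* (a) By (1),

$$\Pr\nolimits_g[\hat S'=s,\,Y=1]=p_g(s)\,s\,(1-Q(s,g))=s\Pr\nolimits_g[\hat S'=s].$$

(b) Summing (1) over $s$ expresses $M_g$ as a linear function of $p_g$. By group blindness, it is the same function for both groups. Their vectors $p_g$ are positively proportional, so their confusion matrices are too. ∎

We now come to the main theorem.

**Theorem 3.1** ([CCD+19, Theorem 4.1]). *Let $\mathcal P_g$ be the conditional AP of a soft classifier $\hat S$ on a group $g$. For every probability mass function $\mathcal P^*$ with support $T\subseteq\mathsf{Supp}(\mathcal P_g)$, there is a $Q$ such that $\hat S'=\hat D_Q\circ\hat S$ has conditional AP $\mathcal P^*$ on $g$.*

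The rule can be pictured as a *lineup* with one seat for each $t\in T$. Draw a seat $\sigma\sim\mathcal P^*$ and place the input there. Fill the other seats with the outputs of $\hat S$ on fresh random members of $g$. Keep the input if every seat $t$ holds the score $t$, and defer otherwise.

Wherever the input sits, the lineup is a list of independent copies of $\hat S$. Passing the test therefore reveals nothing about $\sigma$. But when the test is passed, the input equals $\sigma$. The proof is this observation in symbols.

*Proof of Theorem 3.1.* Keep the score $s$ with probability

$$1-Q(s,g)=\mathcal P^*(s)\prod_{t\in T\setminus\{s\}}p_g(t),$$

a product of numbers in $[0,1]$. Multiplying by $p_g(s)$ gives

$$\Pr\nolimits_g[\hat S'=s]=\mathcal P^*(s)\prod_{t\in T}p_g(t),$$

where both sides vanish if $s\notin T$. The last product is positive and does not depend on $s$, so the conditional AP of $\hat S'$ is $\mathcal P^*$. ∎

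The values $Q(\cdot,g)$ affect only group $g$, so the theorem can be applied to all groups at once. Part (a) of Claim 3.1, followed by part (b) applied to $\hat S'$, then gives the full fairness guarantee.

**Corollary 3.1.** *Let $\hat S$ be groupwise calibrated, and let $\mathcal P^*$ be any distribution supported in $\bigcap_g\mathsf{Supp}(\mathcal P_g)$. There is a $Q$ such that $\hat D_Q\circ\hat S$ is groupwise calibrated and has conditional AP $\mathcal P^*$ on every group. Following it with any group-blind hard post-processor that maps $\bot$ to $\bot$ equalizes PPV, NPV, cFPR and cFNR across all groups.*

### 3.2 Explicit thresholds with deferrals

**Definition 3.1 (Deferring Thresholds).** A *deferring threshold post-processor* has, for each group $g$, thresholds $\tau_0(g)\le\tau_1(g)$ in $\mathsf{Supp}(\mathcal P_g)$ and probabilities $R_0(g),R_1(g)$. If the thresholds coincide, we require $R_0(g)+R_1(g)\le1$. It outputs 0 below $\tau_0(g)$ and 1 above $\tau_1(g)$. At the score $\tau_i(g)$ it outputs $i$ with probability $R_i(g)$. In all remaining cases it defers.

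For nice profiles, placing the thresholds at the smallest and largest scores clearly equalizes PPV and NPV. Proposition 4.2 of [CCD+19] asserts that some non-trivial rule outside this family does so as well. The next statement implies it.

**Proposition 3.1.** *Let $\hat S$ be groupwise calibrated on finitely many groups, with nice profiles whose support $T$ has at least two points. Some non-trivial deferring threshold post-processor, with $\tau_1(g)<\max T$ for all $g$, equalizes all four measures.*

The idea is to make the mass decided at each threshold a fixed multiple of the mass at the top score.

*Proof of Proposition 3.1.* Let $a\le b<c$ be the smallest, second largest and largest points of $T$. Put $\epsilon=\frac12\min_{g,\,s\in T}p_g(s)>0$, and set

$$\tau_0(g)=a,\qquad \tau_1(g)=b,\qquad R_0(g)=\frac{\epsilon\,p_g(c)}{p_g(a)},\qquad R_1(g)=\frac{\epsilon\,p_g(c)}{p_g(b)}.$$

Both probabilities lie in $(0,\frac12]$, so the rule is valid and non-trivial, even when $a=b$. By (1),

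$$M_g(y,0)=p_g(c)\cdot\epsilon\beta_a(y),\qquad M_g(y,1)=p_g(c)\cdot\bigl(\epsilon\beta_b(y)+\beta_c(y)\bigr).$$

Thus $M_g$ depends on $g$ only through the positive factor $p_g(c)$. ∎

This rule decides on at most three score values, so it may defer often. Neither our statement nor the original one bounds the deferral rate.

## 4 Costs and Scope of the Lineup Rule

**Deferral rate.** Theorem 3.1 makes no claim about how often one defers, but the rate in the original proof is easy to recover. Divide the lineup's keep probabilities by the largest of them. They remain probabilities, and the conditional AP is unchanged.

Every rule that attains $\mathcal P^*$, ours included, must keep each $s\in\mathsf{Supp}(\mathcal P_g)$ with probability proportional to $\mathcal P^*(s)/\mathcal P_g(s)$. The rescaled rule keeps some score with probability 1, so it defers least among all such rules. It is exactly the rule of [CCD+19], and it defers on a fraction $1-\min_{s\in T}\mathcal P_g(s)/\mathcal P^*(s)$ of the scored individuals.

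**Knowledge of the AP.** The rejection-sampling rule uses the numerical values of $\mathcal P_g$. The unscaled lineup uses only $\mathcal P^*$ and $|T|-1$ fresh unlabeled samples per input. Its guarantee is exact, with those samples counted among its coins.

**Infinite supports.** We use the standing assumption of [CCD+19] that scores take finitely many values to make the product positive. The theorem is false if this assumption is simply dropped. For $n\ge1$, take $\mathcal P_g(1/n)=3\cdot4^{-n}$ and $\mathcal P^*(1/n)=2^{-n}$. The keep probabilities would have to be a positive multiple of $2^n$, which is impossible.

## A Results without Deferrals

Nothing above depends on this appendix. Here classifiers are groupwise calibrated and never defer, so the base rate of a group is $\mathsf{BR}_g=\Pr_g[Y=1]=\sum_s s\,p_g(s)$. A *threshold post-processor* accepts (outputs 1) above $\tau(g)$, rejects below $\tau(g)$, and accepts with probability $R(g)$ at $\tau(g)$.

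By (1), the PPV of any hard post-processor is the mean accepted score. The three parts below correspond to Propositions 3.3, 3.5 and 3.6 of [CCD+19]. Versions for NPV follow on replacing $(\hat S,Y,\hat Y)$ by $(1-\hat S,1-Y,1-\hat Y)$.

**Proposition A.1.**

*(a) For two groups with different base rates, there is a classifier for which no post-processor gives equal, well-defined PPVs.*

*(b) There is a classifier with nice profiles for which a group-blind threshold equalizes PPV only if it rejects every score but the largest.*

*(c) Suppose the profiles are nice, with largest score $c$, and let $\max_g\mathsf{BR}_g<v<c$. Some non-trivial threshold post-processor has PPV $v$ on every group.*

*Proof of Proposition A.1.* (a) As in the original proof, give every member of $g$ the score $\mathsf{BR}_g$. This is then the mean accepted score.

(b) Take $\hat S=Y$, with base rates $1/3$ and $2/3$. A threshold that accepts the score 0 with probability $r>0$ always accepts the score 1. Its two PPVs are $1/(1+2r)$ and $1/(1+r/2)$, which differ.

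(c) Fix $g$. The sum $\sum_{s\ge t}(s-v)p_g(s)$ is positive at $t=c$ and equals $\mathsf{BR}_g-v<0$ at the smallest score. Let $\tau<c$ be the largest point of the support at which it is negative, and put $A=\sum_{s>\tau}(s-v)p_g(s)$. By the choice of $\tau$,

$$0\le A<(v-\tau)\,p_g(\tau).$$

Use the threshold $\tau$ with $R=A/\bigl((v-\tau)p_g(\tau)\bigr)\in[0,1)$. Then $A+R(\tau-v)p_g(\tau)=0$, so the mean accepted score is $v$. The rule accepts $c$ and sometimes rejects $\tau$, so it is non-trivial. ∎
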